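# On the form of dependence measures that are scalar products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared distance covariance is a scalar product: its matrix of pairwise values is positive semidefinite for every collection of random vectors. We determine the form of an arbitrary dependence measure with this property. It is a series of ordinary covariances of centered kernels of $k=0,1,2,\dots$ independent observations, plus a remainder that is zero whenever the maximal correlation is below one. No regularity is assumed for random vectors with finitely many values. For other random vectors we assume that the measure can be approximated by discretizing them. We then consider standard normal vectors in $\mathbb R^p$ whose coordinate pairs are i.i.d. with maximal correlation below one. For these, every rotation invariant correlation of the above kind that vanishes under independence is within $O(p^{-1/2})$ of a power series in two Pearson correlations, uniformly over all such measures.

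## 1. Introduction

The distance covariance $\mathcal V(X,Y)$ of Székely et al. (2007) measures dependence between random vectors of any dimensions, and it vanishes only under independence. Its square shares a basic property with Pearson's covariance: the matrix of its pairwise values is always positive semidefinite. We call any measure with this property a *scalar product*. The property is what allows a measure to be normalized to a correlation and used for projections, principal components and partial correlations (Székely and Rizzo, 2014).

Székely and Rizzo (2012) proved that rigid motion invariance and scale equivariance single out distance covariance among weighted $L_2$ norms of the difference between the joint characteristic function and the product of the marginal ones. They also stressed that $\mathcal V^2$ can be viewed as a scalar product. The weighted $L_2$ form, however, is an assumption of their theorem. If no formula is assumed, what can a scalar product of random vectors look like?

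Theorem 1 gives the answer. Apart from a remainder that is zero unless the maximal correlation equals one, a scalar product is a series

$$\sum_{k\ge0}E\big\langle h_{k,\mu}(X_1,\dots,X_k),\,h_{k,\nu}(Y_1,\dots,Y_k)\big\rangle .$$

Here the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and each kernel depends only on the corresponding marginal distribution, $\mu$ or $\nu$. Pearson's covariance is a term with $k=1$, and $\mathcal V^2$ is a term with $k=2$. For variables with finitely many values we assume neither continuity nor measurability. For other variables we assume the approximation condition (2.3) below.

The theorem makes it possible to prove statements about all scalar products at once. The main one concerns high dimension. It is known that distance covariance and standard kernel criteria reduce to measures of linear dependence as the dimension grows (Zhu et al., 2020; see also Székely and Rizzo, 2013; Gao et al., 2021; Han and Shen, 2021). One might hope that a better weight function, an adaptive kernel or a statistic of higher order would avoid this. Theorem 2 shows that, under (2.3), no rotation invariant scalar product does. For normal marginals and i.i.d. coordinate pairs with maximal correlation below one, only the correlation of the coordinates and the correlation of their squares survive.

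Earlier work on positive semidefiniteness treats particular families. Jakobsen (2014) showed that mutual information does not have the property, and Robertson (2026) determined the $f$-informations that do. Hofert and Koike (2019) studied matrices of correlation-based measures of concordance. On axioms for dependence measures see Rényi (1959) and Móri and Székely (2019).

The closest earlier mathematical result is Neretin's classification of the continuous unitary representations of the group of measure preserving transformations (Neretin, 1996). For a measure that is continuous in the joint distribution, the series can also be approached through that classification. Our proof is elementary and does not use it. It follows the route through absolute monotonicity that is familiar from Schoenberg's theorem on entrywise functions of matrices (Schoenberg, 1942; Christensen and Ressel, 1978). Conditionally independent replicas, used in Lemma 1, also appear in Robertson (2026).

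## 2. Scalar product based covariance

Fix a class of distributions on Euclidean spaces, of one or several dimensions, that contains every finitely supported distribution on these spaces. All random vectors below have distributions in this class. Those with finitely many values are called *simple*.

Let $C(X,Y)$ be a real number that depends only on the joint distribution $P$ of $(X,Y)$. We also write it as $C(P)$. We call $C$ a *scalar product* if

$$\big[\,C(X^{(a)},X^{(b)})\,\big]_{a,b=1}^m\ \text{ is symmetric and positive semidefinite} \tag{2.1}$$

for all jointly distributed $X^{(1)},\dots,X^{(m)}$. Then $C$ obeys the Cauchy–Schwarz inequality, and

$$d(X,Y)=\{C(X,X)-2C(X,Y)+C(Y,Y)\}^{1/2} \tag{2.2}$$

is a pseudometric. When the denominator is positive, the corresponding correlation is

$$R(X,Y)=C(X,Y)/\sqrt{C(X,X)C(Y,Y)} .$$

For $C=\mathcal V^2$ this is the squared distance correlation.

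To pass beyond simple variables we assume that for every $X$ there are Borel maps $\pi_m$ with finite range such that

$$d(X,\pi_mX)\to0 . \tag{2.3}$$

This is no restriction when $X$ is simple. On the distributions with finite second moments it holds for every $C$ that is continuous under mean square convergence, in particular for $\mathcal V^2$.

The marginal distributions of $X$ and $Y$ are denoted by $\mu$ and $\nu$, and a *coupling* is any joint distribution with these marginals. Let $Tv=E[v(Y)\mid X]$. The maximal correlation $\rho=\rho(X,Y)$ is the norm of $T:L_2(\nu)\to L_2(\mu)$ on functions with mean zero. For simple variables, $\rho<1$ exactly when no event of probability strictly between 0 and 1 is determined both by $X$ and by $Y$. For $0\le\theta\le1$ put

$$P_\theta=\theta P+(1-\theta)\,\mu\otimes\nu .$$

Passing from $P$ to $P_\theta$ multiplies $T$ by $\theta$ on functions with mean zero. Thus $\rho(P_\theta)\le\theta$.

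Let $H_k$ be a real Hilbert space. A kernel $h\in L_2(\mu^k;H_k)$ is *centered* if its integral over any one argument is zero. For $k=0$ it is just a vector of $H_k$. Given a centered kernel $h_{k,\mu}$ for every $\mu$, define

$$C_k(X,Y)=E\big\langle h_{k,\mu}(X_1,\dots,X_k),\,h_{k,\nu}(Y_1,\dots,Y_k)\big\rangle . \tag{2.4}$$

Clearly $C_k$ is a scalar product. It equals $\langle h_{k,\mu},T^{\otimes k}h_{k,\nu}\rangle$, and centered kernels lie in the tensor product of the mean zero subspaces. Hence

$$|C_k(X,Y)|\le\rho^k\sqrt{C_k(X,X)C_k(Y,Y)},\qquad C_k(P_\theta)=\theta^kC_k(P). \tag{2.5}$$

## 3. Form of the covariance

**Theorem 1.** *Let $C$ be a scalar product that satisfies (2.3). There are Hilbert spaces $H_k$ and centered kernels $h_{k,\mu}$, with $\sum_kC_k(X,X)<\infty$ for every $X$, such that*

$$C(X,Y)=\sum_{k=0}^\infty C_k(X,Y)+C_\infty(X,Y). \tag{3.1}$$

*Here $C_k$ is given by (2.4), and $C_\infty$ is a scalar product that is zero whenever $\rho(X,Y)<1$. The terms $C_k$ and $C_\infty$ are uniquely determined by $C$.*

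*The remainder $C_\infty$ is identically zero if and only if $C(P_\theta)\to C(P)$ as $\theta\uparrow1$ whenever $P$ is the distribution of a pair $(X,X)$.*

*Conversely, every sum of the form (3.1) is a scalar product.*

We need two lemmas. Both concern simple variables only. A *random distribution* is a random probability vector on a fixed finite set of points.

**Lemma 1.** *Let $C$ be a scalar product, and let $\xi_1,\dots,\xi_m$ be jointly distributed random distributions. Then the matrix $[C(E\,\xi_a\otimes\xi_b)]$ is positive semidefinite.*

**Proof.** Given $\xi_1,\dots,\xi_m$, draw conditionally independent vectors $X_{a,i}$, $1\le i\le M$, where $X_{a,i}$ has distribution $\xi_a$. For $(a,i)\ne(b,j)$ the pair $(X_{a,i},X_{b,j})$ has distribution $E\,\xi_a\otimes\xi_b$. Apply (2.1) with coefficient $c_a/M$ for $X_{a,i}$. The terms with $(a,i)=(b,j)$ contribute $O(1/M)$, so

$$\sum_{a,b}c_ac_b\,C(E\,\xi_a\otimes\xi_b)+O(1/M)\ge0 .$$

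Let $M\to\infty$. ∎

For finitely supported $\mu$ and $\nu$, let $\mathcal L_{\mu\nu}$ be the linear space of signed measures on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ with zero marginals. The differences $\Delta=P-\mu\otimes\nu$, where $P$ is a coupling, form a polytope $\mathcal D_{\mu\nu}\subset\mathcal L_{\mu\nu}$ that has $0$ in its interior. Put

$$F_{\mu\nu}(\Delta)=C(\mu\otimes\nu+\Delta),\qquad \partial_vF(x)=F(x+v)-F(x).$$

**Lemma 2.** *Let $t_0,\dots,t_k\ge0$ have sum at most 1. For $1\le a\le m$ and $0\le i\le k$, let $\xi_a^i$ be jointly distributed random distributions with $E\xi_a^i=\mu_a$. Put $\Delta^i_{ab}=E\,\xi_a^i\otimes\xi_b^i-\mu_a\otimes\mu_b$. Then the matrix*

$$\Big[\partial_{t_1\Delta^1_{ab}}\cdots\partial_{t_k\Delta^k_{ab}}F_{\mu_a\mu_b}(t_0\Delta^0_{ab})\Big]_{a,b=1}^m \tag{3.2}$$

*is positive semidefinite.*

**Proof.** Let $I$ be independent of the $\xi_a^i$. Let it equal $i$ with probability $t_i$, and $k+1$ with the remaining probability. For $S\subset\{1,\dots,k\}$ put $\xi_{a,S}=\xi_a^I$ if $I\in S\cup\{0\}$, and $\xi_{a,S}=\mu_a$ otherwise. Then

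$$E\,\xi_{a,S}\otimes\xi_{b,S'}=\mu_a\otimes\mu_b+t_0\Delta^0_{ab}+\sum_{i\in S\cap S'}t_i\Delta^i_{ab}.$$

Apply Lemma 1 with coefficient $c_a(-1)^{|S|}$ for $\xi_{a,S}$. Every function $g$ of subsets satisfies

$$\sum_{S,S'}(-1)^{|S|+|S'|}g(S\cap S')=\sum_S(-1)^{k-|S|}g(S),$$

because the three ways in which an index can lie outside $S\cap S'$ have signs adding to $-1$. Therefore the resulting non-negative quadratic form in $c$ is that of (3.2). ∎

**Proof of Theorem 1.** In the first three steps all variables are simple.

*Step 1: a power series.* Let $f_\mu(\theta)=C(P_\theta)$, where $P$ is the distribution of $(X,X)$. Write $F=F_{\mu\nu}$ and $\mathcal D=\mathcal D_{\mu\nu}$, and take $\Delta_0,\dots,\Delta_k\in\mathcal D$.

Use Lemma 2 with $m=2$, where $\xi_1^i$ and $\xi_2^i$ are the point masses at the two components of a pair with distribution $\mu\otimes\nu+\Delta_i$. The diagonal entries of (3.2) are iterated differences of $f_\mu$ and $f_\nu$. Hence these differences are non-negative, and

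$$\big|\partial_{t_1\Delta_1}\cdots\partial_{t_k\Delta_k}F(t_0\Delta_0)\big|^2\le
\partial_{t_1}\cdots\partial_{t_k}f_\mu(t_0)\;\cdot\;\partial_{t_1}\cdots\partial_{t_k}f_\nu(t_0). \tag{3.3}$$

By Bernstein's theorem, a function on $[0,1)$ whose forward differences of all orders $k\ge0$ are non-negative is the sum of a power series with non-negative coefficients (Widder, 1941, Chapter IV). Thus

$$f_\mu(\theta)=\sum_ka_k(\mu)\theta^k\quad(0\le\theta<1),\qquad a_k(\mu)\ge0 .$$

Since $f_\mu$ is nondecreasing on $[0,1]$, we have $\sum_ka_k(\mu)\le C(X,X)$.

The polytope $\mathcal D$ contains a ball about $0$. So (3.3) gives, for each $k$ and each $\theta<1$, a bound

$$|\partial_{v_1}\cdots\partial_{v_k}F(x)|\le K|v_1|\cdots|v_k|$$

for all $x\in\theta\mathcal D$ and all small $v_i\in\mathcal L_{\mu\nu}$. The case $k=1$ shows that $F$ is continuous in the interior of $\mathcal D$. The derivatives of each order of its mollifications are locally uniformly bounded. By the Arzelà–Ascoli theorem, $F$ is infinitely differentiable in the interior.

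Dividing (3.3) by $(t_1\cdots t_k)^2$ and passing to the limit, we get

$$\big|D^kF(t\Delta)[\Delta,\dots,\Delta]\big|^2\le f_\mu^{(k)}(t)\,f_\nu^{(k)}(t),\qquad \Delta\in\mathcal D,\quad 0\le t<1 .$$

Write the Taylor remainder of $t\mapsto F(t\Delta)$ at a point $\theta<1$ in integral form. By the Cauchy–Schwarz inequality it is at most the geometric mean of the corresponding remainders of $f_\mu$ and $f_\nu$, and these tend to zero. Consequently, for $P=\mu\otimes\nu+\Delta$ and $0\le\theta<1$,

$$C(P_\theta)=\sum_{k=0}^\infty\theta^kC_k(P),\qquad C_k(P):=\frac1{k!}D^kF(0)[\Delta,\dots,\Delta]. \tag{3.4}$$

Moreover $|C_k(P)|^2\le a_k(\mu)a_k(\nu)$ and $C_k(X,X)=a_k(\mu)$. In particular $\sum_kC_k(P)$ converges absolutely.

*Step 2: the kernels.* We show that $C_k$ has the form (2.4). Consider all indices $(\mu,\mathbf x)$, where $\mu$ is finitely supported and $\mathbf x=(x_1,\dots,x_k)\in(\operatorname{supp}\mu)^k$. Define

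$$B\big((\mu,\mathbf x),(\nu,\mathbf y)\big)=\frac1{k!}D^kF_{\mu\nu}(0)\big[(\delta_{x_1}-\mu)\otimes(\delta_{y_1}-\nu),\dots,(\delta_{x_k}-\mu)\otimes(\delta_{y_k}-\nu)\big].$$

Take finitely many indices. Let $\omega$ be a fair random sign, and to the index $a=(\mu,\mathbf x)$ attach

$$\xi_a^i=\mu+\varepsilon\omega(\delta_{x_i}-\mu),\qquad 1\le i\le k .$$

For small $\varepsilon>0$ these are random distributions with mean $\mu$. For $b=(\nu,\mathbf y)$ we have $\Delta^i_{ab}=\varepsilon^2(\delta_{x_i}-\mu)\otimes(\delta_{y_i}-\nu)$.

Apply Lemma 2 with $t_0=0$, divide by $t_1\cdots t_k$, and let $t_1,\dots,t_k\to0$. It follows that $B$ is positive semidefinite. Hence there is a Hilbert space $H_k$, spanned by vectors $h_{k,\mu}(\mathbf x)$, such that

$$B\big((\mu,\mathbf x),(\nu,\mathbf y)\big)=\langle h_{k,\mu}(\mathbf x),h_{k,\nu}(\mathbf y)\rangle .$$

Averaging $B$ over one $x_i$ with respect to $\mu$ gives zero, so the kernels are centered. Finally,

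$$\Delta=E\,(\delta_X-\mu)\otimes(\delta_Y-\nu),$$

and the multilinearity of $D^kF(0)$ turns the definition of $C_k$ in (3.4) into (2.4).

*Step 3: the remainder.* Put

$$C_\infty(P)=C(P)-\sum_kC_k(P)=\lim_{\theta\uparrow1}\{C(P)-C(P_\theta)\}.$$

Use Lemma 2 with $k=1$, $t_0=\theta$, $t_1=1-\theta$ and $\xi_a^0=\xi_a^1=\delta_{X^{(a)}}$. It shows that $P\mapsto C(P)-C(P_\theta)$ is a scalar product. So is its limit $C_\infty$.

Suppose that $P$ gives positive mass to every point of $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Then $P=P'_\theta$ for some coupling $P'$ and some $\theta<1$. By (3.4) and (2.5), $C_\infty(P)=0$.

Now assume only that $\rho=\rho(P)<1$. Let $\xi_1$ be the conditional distribution of $X$ given $Y$, and let $\xi_2=\delta_Y$. Then $E\,\xi_1\otimes\xi_2=P$. Also, $P^{(1)}=E\,\xi_1\otimes\xi_1$ is a coupling of $\mu$ with itself, with conditional expectation operator $TT^*$. Lemma 1, applied to $C_\infty$, gives

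$$C_\infty(P)^2\le C_\infty(P^{(1)})\,C_\infty(Y,Y).$$

Repeat the construction to obtain $P^{(2)},P^{(3)},\dots$. The maximal correlation of $P^{(j)}$ is $\rho^{2^j}$, so $P^{(j)}\to\mu\otimes\mu$. For large $j$ it has full support, and $C_\infty(P^{(j)})=0$. Working back through the inequalities gives $C_\infty(P)=0$.

*Step 4: general random vectors.* Since $C_\infty$ is a scalar product, simple variables satisfy

$$\sum_kE\big\|h_{k,\mu}(X_1,\dots,X_k)-h_{k,\nu}(Y_1,\dots,Y_k)\big\|^2\le d(X,Y)^2 . \tag{3.5}$$

For each remaining $\mu$ fix maps $\pi_m$ as in (2.3), and let $\mu_m$ be the distribution of $\pi_mX$. By (3.5), the sequences

$$\big(h_{k,\mu_m}(\pi_mx_1,\dots,\pi_mx_k)\big)_{k\ge0}$$

form a Cauchy sequence in $\bigoplus_kL_2(\mu^k;H_k)$. Define $(h_{k,\mu})_{k\ge0}$ as the limit. These kernels are centered. For finitely supported $\mu$ take $\pi_m$ to be the identity on the support.

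Let $\pi'_m$ be the maps chosen for $\nu$. By (2.3) and the Cauchy–Schwarz inequality, $C(\pi_mX,\pi'_mY)\to C(X,Y)$. The series $\sum_kC_k$ converges in the same way. Hence

$$C_\infty(X,Y):=C(X,Y)-\sum_kC_k(X,Y)=\lim_mC_\infty(\pi_mX,\pi'_mY).$$

This limit is a scalar product. It is zero when $\rho(X,Y)<1$, because $\rho(\pi_mX,\pi'_mY)\le\rho(X,Y)$. This proves (3.1), and (3.5) now holds for all random vectors.

In any representation (3.1) we have $C(P_\theta)=\sum_k\theta^kC_k(P)$ for $\theta<1$, by (2.5). This determines every term and gives $C_\infty(P)=C(P)-\lim_{\theta\uparrow1}C(P_\theta)$. By the Cauchy–Schwarz inequality, $C_\infty$ vanishes identically if and only if it vanishes on all pairs $(X,X)$. The converse holds because sums of scalar products are scalar products. ∎

The remainder cannot be omitted in general. On simple variables, let $C(X,Y)=1$ if $X$ and $Y$ are nonconstant and each is a function of the other, and let $C(X,Y)=0$ otherwise. This is a scalar product, and $C=C_\infty$.

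## 4. Equivalent definition and first consequences

Suppose that $C$ vanishes under independence. Then $\|h_{0,\mu}\|^2=C(\mu\otimes\mu)=0$. If also $C_\infty=0$, put $U_\mu=(h_{1,\mu},h_{2,\mu},\dots)$. Formula (3.1) becomes

$$C(X,Y)=E\big\langle U_\mu(X_1,X_2,\dots),\,U_\nu(Y_1,Y_2,\dots)\big\rangle,\qquad EU_\mu=0 . \tag{4.1}$$

Thus $C$ is the ordinary covariance of a Hilbert space valued statistic, computed once from the $X$ sample and once from the $Y$ sample.

For Pearson's covariance the only kernel is $h_1(x)=x-EX$. For $\mathcal V^2$ it is the doubly centered distance $|x_1-x_2|$, and the criterion of Gretton et al. (2005) uses a doubly centered positive definite kernel instead. Higher orders also occur. For real variables with finite means and distribution functions $G_X$, $G_Y$, $G_{X,Y}$, the integral $\iint(G_{X,Y}-G_XG_Y)^4$ is the term $C_4$ with

$$h_4(x_1,\dots,x_4)=\int\prod_{i=1}^4\{\mathbf 1(x_i\le s)-G_X(s)\}\,ds .$$

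It is rigid motion invariant and scale equivariant, and it characterizes independence.

**Corollary 1.** *Let $C$ be a scalar product that satisfies (2.3) and vanishes under independence. Then $|R|\le\rho$. If $C$ is non-negative, then $C_1=0$ and $R\le\rho^2$.*

**Proof.** The bounds are trivial if $\rho=1$. Otherwise the first follows from (3.1), (2.5), $C_0=0$ and the Cauchy–Schwarz inequality.

If $C\ge0$, letting $\theta\to0$ in $C(P_\theta)/\theta$ gives $C_1\ge0$. Take a bounded function $u$ with mean zero. For small $\varepsilon>0$, the coupling with density $1-\varepsilon u(x)u(y)$ relative to $\mu\otimes\mu$ has

$$C_1=-\varepsilon\|E\,u(X)h_{1,\mu}(X)\|^2 .$$

Hence $h_{1,\mu}=0$, and the series starts at $k=2$. ∎

The following example will be used twice. Let $\varphi$ be the standard normal density. Put $u(x)=\operatorname{sgn}x$ for $x^2\le2\log2$, and $u(x)=-\operatorname{sgn}x$ otherwise. Then $u$ is odd and $\int xu(x)\varphi(x)\,dx=0$. For $0<\rho<1$, the density

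$$\varphi(x)\varphi(y)\{1+\rho\,u(x)u(y)\} \tag{4.2}$$

has standard normal marginals and maximal correlation $\rho$. The two variables are uncorrelated, and so are their squares.

Two of Rényi's axioms ask that a dependence measure vanish only under independence, and that it equal $|r|$ for a bivariate normal pair with correlation $r$. Distance correlation satisfies the first and narrowly misses the second (Székely et al., 2007). The next corollary shows that this is unavoidable.

**Corollary 2.** *Let $C$ be a scalar product that satisfies (2.3), vanishes under independence, and has $C(Z,Z)>0$ for a standard normal variable $Z$. For standard bivariate normal pairs with $|r|<1$,*

$$R=\sum_{j\ge1}c_jr^j,\qquad c_j\ge0 .$$

*In particular $R$ cannot be identically $|r|$. If $R$ is identically $r^2$, then $C$ vanishes for the dependent pair (4.2).*

**Proof.** Let $\psi_n$ be the orthonormal Hermite polynomials. For a bivariate normal pair, $\rho=|r|$ and $E\psi_m(X)\psi_n(Y)=r^n\mathbf 1(m=n)$. Expand the kernels in products of the $\psi_n$. This gives the series, where $c_jC(Z,Z)$ is the total squared norm of the components of degree $j$.

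If $R=r^2$, only degree two occurs. Since the kernels are centered, $h_1$ is a multiple of $\psi_2(x)$, $h_2$ is a multiple of $x_1x_2$, and all others are zero. Both remaining terms vanish for (4.2). ∎

Jakobsen's counterexample leaves open whether a transformation of the mutual information $I$, such as that of Linfoot (1957), could be a scalar product.

**Corollary 3.** *If $g(I(X;Y))$ is a scalar product on simple real variables, then $g$ is constant on $[0,\infty)$.*

**Proof.** For two fair signs with correlation $\theta$, $I=\theta^2/2+\cdots$ is an even analytic function of $\theta$. By (3.4), $g(I)$ is a power series in $\theta$, and it is even. Hence $g$ is a convergent power series in $I$ for small $I\ge0$.

Suppose that $g(I)=g(0)+bI^m+O(I^{m+1})$ with $m\ge1$ and $b\ne0$. Let $\mu$ be uniform on three points, and let $P$ be the distribution of $(X,X)$. The mutual information of $P_\theta$ is

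$$\tfrac13(1+2\theta)\log(1+2\theta)+\tfrac23(1-\theta)\log(1-\theta)=\theta^2-\tfrac13\theta^3+O(\theta^4).$$

Then $a_{2m}(\mu)=b$ and $a_{2m+1}(\mu)=-bm/3$. These cannot both be non-negative.

So $g$ is constant near zero, and every power series $f_\mu$ is constant on $[0,1)$. Thus $g$ is constant on the interval from zero up to, but excluding, the entropy of $\mu$. This entropy can be arbitrarily large. ∎

## 5. Rigid motion invariance in high dimension

We now assume only part of the invariance required by Székely and Rizzo (2012), namely

$$C(OX,Y)=C(X,Y)\quad\text{for all orthogonal matrices }O . \tag{5.1}$$

Let $(\xi,\eta)$ be a pair of standard normal variables, not necessarily jointly normal, with maximal correlation $\rho$. Put

$$r_1=\operatorname{Corr}(\xi,\eta),\qquad r_2=\operatorname{Corr}(\xi^2,\eta^2).$$

Let $X,Y\in\mathbb R^p$ be vectors whose $p$ coordinate pairs are independent copies of $(\xi,\eta)$.

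**Theorem 2.** *Let $C$ be a scalar product that satisfies (2.3) and (5.1), vanishes under independence, and has $C(Z,Z)>0$ for a standard normal vector $Z\in\mathbb R^p$. There are numbers $c_{jl}\ge0$, depending only on $C$ and $p$, with $c_{00}=0$ and $\sum_{j,l}c_{jl}\le1$, such that for every pair $(\xi,\eta)$ as above with $\rho<1$,*

$$\Big|R(X,Y)-\sum_{j,l\ge0}c_{jl}\,r_1^{2j}r_2^{\,l}\Big|\le\frac{17\rho}{(1-\rho^2)^{3/2}\sqrt p}. \tag{5.2}$$

The right side does not involve $C$, so the measure may be chosen differently in each dimension. The point of the proof is an estimate that is uniform in the order $k$ of the kernel.

Regard a kernel of order $k$ as a function of a $k\times p$ matrix $\mathbf x$ whose rows are the observations. Under the standard normal distribution, the products

$$e_{\mathbf n}(\mathbf x)=\prod_{a,i}\psi_{n_{ai}}(x_{ai})$$

form an orthonormal basis, indexed by $k\times p$ arrays $\mathbf n$ of non-negative integers. Let $s(\mathbf n)$ be the number of nonzero columns of $\mathbf n$. Call $\mathbf n$ *regular* if every column sum is at most 2.

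**Lemma 3.** *Let $h=\sum_{\mathbf n}\hat h(\mathbf n)e_{\mathbf n}$ be a real square integrable function that is unchanged when the same orthogonal transformation is applied to every row. For all $s\ge1$,*

$$\sum_{\mathbf n\text{ irregular},\ s(\mathbf n)\le s}\hat h(\mathbf n)^2\le\frac9p\binom{2s+1}{3}\|h\|^2 .$$

**Proof.** The component of $h$ of each total degree is invariant. So we may assume that $\|h\|=1$ and that $h$ has a single total degree $N\ge3$.

We use the standard isometry between Hermite polynomials of degree $N$ and symmetric tensors in $(\mathbb R^k\otimes\mathbb R^p)^{\otimes N}$, which commutes with orthogonal transformations (Janson, 1997, Chapter 4). It sends $e_{\mathbf n}$ to the normalized sum of the basis tensors in which each pair $(a,i)$ occurs $n_{ai}$ times. Let $t$ be the image of $h$.

The squared coordinates of $t$ define a probability distribution on sequences $(a_1,i_1),\dots,(a_N,i_N)$. Under it, the array of multiplicities equals $\mathbf n$ with probability $\hat h(\mathbf n)^2$.

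Fix three positions. For a unit vector $\vartheta\in\mathbb R^p$, let $\Pi_\vartheta$ be the orthogonal projection onto $\vartheta^{\otimes3}$ in the three corresponding factors $\mathbb R^p$. The probability that the three column indices are equal is the sum of $\|\Pi_\vartheta t\|^2$ over the $p$ coordinate vectors $\vartheta$. By invariance, $\|\Pi_\vartheta t\|^2$ does not depend on $\vartheta$. Averaging over the sphere, the probability is therefore at most $p\,\|E\,\Pi_\vartheta\|$, with $\vartheta$ uniform.

Let $v\in(\mathbb R^p)^{\otimes3}$ be a symmetric unit tensor, and put $\tau_i=\sum_jv_{ijj}$, so that $|\tau|^2\le p$. For a standard normal vector $Z$, Wick's formula gives

$$E\langle v,\vartheta^{\otimes3}\rangle^2=\frac{E\langle v,Z^{\otimes3}\rangle^2}{E|Z|^6}=\frac{6+9|\tau|^2}{p(p+2)(p+4)}\le\frac9{p^2}.$$

Since $\vartheta^{\otimes3}$ is symmetric, this bounds $\|E\,\Pi_\vartheta\|$. Thus any three given positions share a column with probability at most $9/p$.

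If $\mathbf n$ is irregular and $s(\mathbf n)\le s$, then three of the first $\min(N,2s+1)$ positions share a column. For $N\le2s+1$ this is the definition of irregularity, and for larger $N$ it is the pigeonhole principle. A union bound completes the proof. ∎

**Proof of Theorem 2.** Let $T$ be the conditional expectation operator of $(\xi,\eta)$, and let $\mathcal T=T^{\otimes kp}$. For a set $A$ of matrix entries, let $V_A$ be the closed span of those $e_{\mathbf n}$ whose nonzero entries are exactly the ones in $A$. Let $s(A)$ be the number of columns that meet $A$.

The spaces $V_A$ are orthogonal. The operator $\mathcal T$ maps $V_A$ into itself, with norm at most $\rho^{|A|}\le\rho^{s(A)}$. Taking $k=1$ shows that $\rho(X,Y)\le\rho<1$. Hence $C_\infty(X,Y)=0$. Also $C_0=0$.

Both $X$ and $Y$ have the standard normal distribution $\gamma$. By (5.1), $d(OX,X)=0$. So (3.5) shows that every $h_{k,\gamma}$ is invariant in the sense of Lemma 3.

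Let $h$ be one coordinate of $h_{k,\gamma}$ in an orthonormal basis of $H_k$. Its contribution to $C(X,Y)$ is $\langle h,\mathcal Th\rangle$. Write $h=g+b$, where $g$ contains the regular terms and $b$ the irregular ones. Denote components in $V_A$ by a subscript $A$. Then

$$|\langle h,\mathcal Th\rangle-\langle g,\mathcal Tg\rangle|\le2\sum_A\rho^{s(A)}\|h_A\|\,\|b_A\|\le2\|h\|\Big(\sum_A\rho^{2s(A)}\|b_A\|^2\Big)^{1/2}.$$

Put $z=\rho^2$. Summation by parts and Lemma 3 give

$$\sum_Az^{s(A)}\|b_A\|^2\le\frac{9(1-z)}p\,\|h\|^2\sum_{s\ge1}\binom{2s+1}3z^s=\frac{9z(1+6z+z^2)}{p(1-z)^3}\,\|h\|^2\le\frac{72z\,\|h\|^2}{p(1-z)^3}.$$

Since $2\sqrt{72}<17$,

$$|\langle h,\mathcal Th\rangle-\langle g,\mathcal Tg\rangle|\le\frac{17\rho}{(1-\rho^2)^{3/2}\sqrt p}\,\|h\|^2 . \tag{5.3}$$

It remains to compute $\langle g,\mathcal Tg\rangle$. Invariance under sign changes of the columns implies that $\hat h(\mathbf n)=0$ unless all column sums of $\mathbf n$ are even. So in a regular array that occurs in $h$, each nonzero column consists either of two entries equal to 1 or of one entry equal to 2.

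Such an array is determined by its set $A$ of nonzero entries. Distinct terms of $g$ therefore lie in distinct spaces $V_A$, and there are no cross terms. If $\mathbf n$ has $j$ columns of the first kind and $l$ of the second, then

$$\langle e_{\mathbf n},\mathcal Te_{\mathbf n}\rangle=r_1^{2j}r_2^{\,l}.$$

Define $c_{jl}$ as the sum of $\hat h(\mathbf n)^2/C(Z,Z)$ over all such arrays, all coordinates $h$, and all $k\ge1$. These numbers do not depend on $(\xi,\eta)$. Centering gives $c_{00}=0$. The sum of $\|h\|^2$ over all coordinates and orders is at most $C(Z,Z)$. Hence $\sum c_{jl}\le1$, and summing (5.3) proves (5.2). ∎

In particular, under the assumptions of Theorem 2,

$$|R(X,Y)|\le\max(r_1^2,|r_2|)+17\rho(1-\rho^2)^{-3/2}p^{-1/2}.$$

The leading term cannot be improved. The squared Frobenius norm of the cross-covariance matrix gives $R=r_1^2$, and $\operatorname{Cov}(|X|^2,|Y|^2)$ gives $R=r_2$.

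For an example, take (4.2) with $\rho=0.99$. Each coordinate of $Y$ predicts a fair binary function of the matching coordinate of $X$ with probability $0.995$. Yet $r_1=r_2=0$, so the supremum of $|R(X,Y)|$ over all measures in Theorem 2 tends to zero as $p\to\infty$.

Both main assumptions are needed. The maximal correlation is invariant but is not a scalar product, and it equals $\rho$ for every $p$. The sum of $\mathcal V^2$ over all pairs consisting of a coordinate of $X$ and a coordinate of $Y$ is a scalar product but is not invariant. Its correlation equals the squared distance correlation of $(\xi,\eta)$ for every $p$.

Condition (2.3) enters the proof only through (3.1). Theorem 2 therefore also covers any invariant measure that is given in that form to begin with, such as a kernel criterion whose bandwidth depends on the marginal distribution.

## 6. Summary

A dependence measure with positive semidefinite matrices is a series of covariances of centered kernels, plus a remainder that vanishes when the maximal correlation is below one. This holds without further assumptions for simple variables, and under the approximation condition (2.3) for general random vectors. No nonconstant function of mutual information has this form. Under (2.3), neither the correlation of such a measure nor its square root can both characterize independence and equal $|r|$ for bivariate normal pairs.

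If the measure is also rotation invariant and vanishes under independence, then in high dimension it depends asymptotically on two Pearson correlations only. We proved this for normal marginals and i.i.d. coordinate pairs with maximal correlation below one. The statement concerns the size of the population coefficient, not the power of a test. In this setting the loss of nonlinear dependence is a consequence of rotation invariance and the scalar product property, and no choice of weight function or kernel that keeps both can prevent it.
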